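# On the Limits of Best-of-Both-Worlds Fairness via Variance-Based Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized allocations of indivisible goods to $n$ agents with normalized additive valuations. The Best-of-Both-Worlds (BoBW) approach asks for a distribution that is proportional in expectation and fair in every realization. Babaioff and Grofman showed that minimizing the sum of the agents' variances, subject to ex-ante proportionality, guarantees neither envy-freeness up to one good (EF1) nor any positive fraction of the maximin share (MMS). They ruled out four more objectives, and asked whether some natural objective based on variances succeeds.

We show that a function of the variances can guarantee a positive fraction of the MMS for $n\ge2$ agents if and only if $n=2$. On the positive side, for two agents the product of the variances (with priority to distributions in which both vanish) guarantees envy-freeness up to two goods, and a variant of it guarantees $1/3$ of the MMS. No monotone objective guarantees EF1 for two agents. Our main result is negative. For every $n\ge3$ there is a single instance with $n$ goods on which every function of the variances that attains its minimum has a minimizer that sometimes leaves an agent empty-handed. This violates EF1 and every MMS approximation. If the function is monotone, all of its minimizers fail in this way.

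## 1 Introduction

Suppose that a set $\mathcal M$ of indivisible goods is to be divided among $n$ agents with equal entitlements and additive valuations. Ideally, the allocation would be *proportional*, giving everyone a $1/n$ share of her total value, or even *envy-free*. A single good already makes both goals unattainable. One therefore works with relaxations, notably envy-freeness up to one good (EF1) [6, 10] and approximations of the maximin share (MMS) [6].

Randomization restores proportionality in expectation. Suppose that Alice and Bob share seven identical goods. They can toss a coin for the whole pile, or take three goods each and toss for the last one. Both lotteries are ex-ante proportional, but only the second is also fair ex-post, which makes it a *Best-of-Both-Worlds* (BoBW) distribution.

The second lottery also gives both agents a much smaller variance. One may thus hope to obtain BoBW distributions by keeping the variances small. This requires a rule for aggregating $n$ variances into one number, and we ask whether any such rule works.

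### 1.1 Variance-Based Objectives and Our Contributions

The approach is due to Babaioff and Grofman [4], who minimize the sum of the variances over ex-ante proportional distributions. They prove that this is fair ex-post for identical valuations. Their main result [4, Theorem 5.1] is an instance with two agents and two goods in which every minimizer sometimes gives one agent nothing. They obtain the same conclusion for the maximal variance, the variance of the variances, and the sum and the standard deviation of the standard deviations. They leave open whether another natural objective based on variances or standard deviations admits positive results.

We consider all such objectives at once. An *objective* is an arbitrary real function of the vector of variances. It is *monotone* if it strictly decreases whenever all the variances strictly decrease. Throughout, valuations are additive and normalized, and *minimizers* are taken over the ex-ante proportional distributions.

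We begin with two agents, for whom the question has a positive answer. Writing $\sigma_1,\sigma_2$ for the standard deviations, let
$$\Psi_\beta=\sigma_1\sigma_2\cdot\beta^{\sigma_1^2+\sigma_2^2},$$
except that $\Psi_\beta=-1$ when $\sigma_1=\sigma_2=0$. The exception gives priority to proportional allocations when they exist. These objectives are monotone for $\beta\ge1$. Apart from the exception, minimizing $\Psi_1$ amounts to minimizing the product of the variances.

**Theorem 1.1 (Two Agents).** *Consider two agents with additive valuations normalized to $1$.*

1. *Every minimizer of $\Psi_1$ is ex-post proportional up to one good and envy-free up to two goods.*
2. *Every minimizer of $\Psi_{16}$ is $1/3$-MMS ex-post.*
3. *For every monotone objective there is an instance on which no minimizer is EF1 ex-post.*

We then turn to three or more agents, where the entire approach fails.

**Theorem 1.2 (Failure of Every Objective).** *For every $n\ge3$ there is an instance with $n$ agents, $n$ goods and positive normalized additive valuations on which the following hold.*

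1. *For every monotone objective, every minimizer gives some agent an empty bundle with positive probability.*
2. *Every objective that has a minimizer has one that gives some agent an empty bundle with positive probability.*

*These minimizers are not EF1 ex-post, and are not $\rho$-MMS ex-post for any $\rho>0$.*

The instance depends only on $n$, so even an objective tailored to the valuations fails. No continuity or symmetry is assumed. Part 2 cannot be extended to all minimizers, since a constant objective is minimized by the fair distributions too.

The proof has two steps. First, we find one unfair distribution that gives every agent a smaller variance than she has under any fair distribution. Second, we show that the variance vector of each fair distribution is also attained, exactly, by an unfair one.

Together, the theorems show that for $n\ge2$, some objective guarantees a positive fraction of the MMS exactly when $n=2$. They also show that no monotone objective guarantees EF1 for any $n\ge2$.

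### 1.2 Additional Related Work

**Best of Both Worlds.** Freeman, Shah and Vaish [9], and then Aziz [1], construct distributions that are ex-ante envy-free and ex-post EF1. Babaioff, Ezra and Feige [2] combine ex-ante proportionality with $1/2$-MMS. Babaioff and Frosh [3] reach $9/10$-MMS for three agents, and for two agents cut-and-choose with a random cutter gives the full MMS. Fair distributions therefore exist in all our instances. The point of our positive results is that fairness follows from the variances alone, and they do not improve on these direct constructions.

**Variance Minimization.** We take two ideas from [4]. One is that variances can be reduced by using one allocation most of the time and occasionally compensating the agent it treats worse. The other is to use concavity to locate minimizers at vertices. Our instances also exploit the fact that fairness leaves little freedom when there are as many goods as agents. For two agents, this is used in [4] and in [9, Theorem 3].

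**Relation to Nash Social Welfare.** Maximizing the product of the agents' values yields EF1 for any number of agents [7], given a suitable convention for zero products. Our product objective and its convention are modeled on that rule. Theorems 1.1 and 1.2 show how far the analogy extends.

### 1.3 Paper Organization

Section 2 sets up the model. Section 3 proves the positive results for two agents, and Section 4 proves their limits. Section 5 contains the main result. Section 6 extends it, for $n\ge4$, to objectives that also use expectations, and Section 7 concludes. Two deferred proofs appear in Appendix A.

## 2 Preliminaries

### 2.1 The Model and Basic Notations

An *instance* consists of a finite set $\mathcal M$ of goods and nonnegative additive valuations $v_1,\dots,v_n$ with $v_i(\mathcal M)=1$. It is *positive* if $v_i(g)>0$ for all $i$ and $g$. An *allocation* $(A_1,\dots,A_n)$ is a partition of all the goods into possibly empty bundles.

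In Sections 5 and 6 we write valuations in integers, to be divided by $v_i(\mathcal M)$. The arguments there compare each agent only with herself, so this scaling does not affect them.

### 2.2 Fairness Criteria

**Definition 2.1 (Proportionality).** An allocation is *proportional* if $v_i(A_i)\ge v_i(\mathcal M)/n$ for all $i$. It is *proportional up to one good* (PROP1) [8] if each agent can reach this value by adding at most one good to her bundle.

**Definition 2.2 (Maximin Share).** Let $\mathrm{MMS}_i=\max_{B}\min_l v_i(B_l)$, where $B$ ranges over all allocations. An allocation is *$\rho$-MMS* if $v_i(A_i)\ge\rho\cdot\mathrm{MMS}_i$ for all $i$.

**Definition 2.3 (EF$k$).** An allocation is *envy-free up to $k$ goods* (EF$k$) if for all $i,l$ there is $R\subseteq A_l$ with $|R|\le k$ and $v_i(A_i)\ge v_i(A_l\setminus R)$.

### 2.3 Allocations and Distributions

For a distribution $D$ over allocations, let $V_i(D)$ and $\sigma_i(D)$ be the variance and standard deviation of $v_i(A_i)$, and let $V(D)=(V_1(D),\dots,V_n(D))$. We call $D$ *ex-ante proportional* if $\mathbb E[v_i(A_i)]\ge v_i(\mathcal M)/n$ for all $i$. These distributions form a nonempty polytope, denoted $PROP$. A property holds *ex-post* if it holds throughout the support. We say that $D$ *dominates* $D'$ if $V_i(D)<V_i(D')$ for every $i$.

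We use two standard bounds. If the values of a random variable $X$ on an event $E$ exceed its values on an event $E'$ by at least $d>0$, then
$$\operatorname{Var}X\ge \Pr[E]\Pr[E']\,d^2.\tag{1}$$
This follows from $\operatorname{Var}X=\frac12\mathbb E[(X-X')^2]$, where $X'$ is an independent copy of $X$. If $X\in[a,b]$ has mean $\mu$, then $\mathbb E[(X-a)(b-X)]\ge0$ gives the Bhatia–Davis bound [5]:
$$\operatorname{Var}X\le(\mu-a)(b-\mu)\le (b-a)^2/4.\tag{2}$$

### 2.4 Variance-Based Objectives

An *objective* is a function $\Psi:\mathbb R_{\ge0}^n\to\mathbb R$. It is *monotone* if $\Psi(z)<\Psi(z')$ whenever $z_i<z_i'$ for all $i$. A *minimizer* is a distribution that minimizes $\Psi(V(D))$ over $D\in PROP$. An objective *guarantees* a property if on every instance with $n$ agents it has a minimizer, and all its minimizers have the property ex-post.

## 3 Two Agents: Fairness via the Product of the Variances

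In this section we prove parts 1 and 2 of Theorem 1.1.

If a proportional allocation exists, the minimizers of $\Psi_\beta$ are the distributions in $PROP$ with both variances zero. They use only proportional allocations, which for two agents are envy-free and MMS. *For the rest of this section we therefore assume that no proportional allocation exists.*

### 3.1 Structural Characterization

For $S\subseteq\mathcal M$, let $x(S)=v_1(S)-\frac12$ and $y(S)=v_2(S)-\frac12$. The *excess* of agent $i$ is $X_i=v_i(A_i)-\frac12$.

The allocation $(S,\mathcal M\setminus S)$ has excesses $(x(S),-y(S))$, and swapping the bundles negates both. Neither allocation is proportional, so $x(S)$ and $y(S)$ are both positive or both negative. Call $S$ *large* in the first case. Every allocation has exactly one large bundle. Its owner *wins*, and the other agent *loses*.

Under any $D\in PROP$, each agent wins with positive probability, so both variances are positive. Hence $\Psi_\beta(V(D))$ is continuous on $PROP$, and minimizers exist.

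The *coin flip on $S$* gives $S$ to a uniformly random agent and the remaining goods to the other. In any two-agent instance it belongs to $PROP$, and its variance vector is $(x(S)^2,y(S)^2)$.

### 3.2 EF2 Ex-Post

**Theorem 3.1 (Product of Variances).** *Every minimizer of $\Psi_1$ is PROP1 and EF2 ex-post.*

*Proof.* Let $\pi$ be the minimum of $x(S)y(S)$ over large sets $S$. For every $D\in PROP$, the Cauchy–Schwarz inequality gives
$$\sigma_1\sigma_2\ge-\operatorname{Cov}(X_1,X_2)=\mathbb E[-X_1X_2]+\mathbb E[X_1]\,\mathbb E[X_2]\ge\mathbb E[-X_1X_2]\ge\pi.$$
Some coin flip attains $\pi$. Thus, in the support of a minimizer, the large bundle $S$ always satisfies $x(S)y(S)=\pi$.

Fix such an allocation. The winner has more than half of her total value and has no envy. Let $i$ be the loser and let $d=v_i(S)-\frac12$, so that her value is $\frac12-d$ and her envy is $2d$.

Consider $g\in S$ with $v_i(g)>0$. If $S\setminus\{g\}$ were large, its product would be below $\pi$. It is therefore not large, which means that $v_i(g)>d$. Adding one such good takes the loser above $\frac12$, and removing two from $S$ eliminates her envy. If $S$ has only one such good, removing it suffices. ∎

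The product alone gives no MMS guarantee. For small $\varepsilon>0$, consider goods $a,b,c$ with
$$v_1=(\tfrac12-\varepsilon,\ \tfrac12-\varepsilon,\ 2\varepsilon),\qquad v_2=(\tfrac14+\varepsilon^2,\ \tfrac14,\ \tfrac12-\varepsilon^2).$$
Only $\{a,b\}$ attains $\pi$. So agent 1 sometimes gets $2\varepsilon$, while her MMS is $\frac12-\varepsilon$. The extra factor in $\Psi_{16}$ penalizes such lopsided coin flips.

### 3.3 MMS Approximation

Let $\mathrm{OPT}$ be the minimum of $\Psi_{16}$ over $PROP$.

**Lemma 3.2 (Two Allocations Suffice).** *Every allocation in the support of a minimizer of $\Psi_{16}$ lies in the support of a minimizer that uses exactly two allocations, one won by each agent.*

The proof is in Appendix A.

**Lemma 3.3 (Moving One Good).** *Suppose that no singleton is large. Then every large set $S$ satisfies*
$$\mathrm{OPT}\le1.03\,y(S)\Big(\frac14+\frac{x(S)}2\Big)\qquad\text{and}\qquad \mathrm{OPT}\le1.03\,x(S)\Big(\frac14+\frac{y(S)}2\Big).$$

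*Proof.* By symmetry it suffices to prove the first bound. Let $T\subseteq S$ be an inclusion-minimal large set. As $|T|\ge2$, some $g\in T$ has $v_1(g)\le v_1(S)/2=\frac14+\frac{x(S)}2$. By minimality, $r=y(T)/v_2(g)$ lies in $(0,1)$.

Start from $(T,\mathcal M\setminus T)$ and move $g$ to agent 2 with probability $r$. Then $\mathbb E[X_2]=0$. If $\mathbb E[X_1]<0$, swap the bundles in both outcomes, which negates the excesses and preserves the variances. In either case we obtain a distribution in $PROP$ with $\sigma_i=\sqrt{r(1-r)}\,v_i(g)$.

For this distribution $\sigma_1\sigma_2=(1-r)\,y(T)\,v_1(g)$. Also $\sigma_1^2+\sigma_2^2\le r(1-r)/2$, because $v_i(g)<\frac12$ for both agents. Thus
$$\mathrm{OPT}\le y(S)\,v_1(g)\,(1-r)\,4^{r(1-r)}.$$
Finally, $\ln4<1.4$ gives $(1-r)4^{r(1-r)}\le e^{0.4r-1.4r^2}\le e^{1/35}<1.03$. ∎

**Theorem 3.4 (MMS Ex-Post Guarantee).** *Every minimizer of $\Psi_{16}$ is $1/3$-MMS ex-post.*

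*Proof.* By Lemma 3.2, it suffices to consider a minimizer in which agent 1 wins with a bundle $S$ with probability $p$, and agent 2 wins with a bundle $S'$ with probability $q=1-p$. By symmetry, assume that $p\ge\frac12$. Write $x,y$ for $x(S),y(S)$ and $x',y'$ for $x(S'),y(S')$. The two excess vectors are $(x,-y)$ and $(-x',y')$, so
$$\sigma_1=\sqrt{pq}\,(x+x'),\qquad\sigma_2=\sqrt{pq}\,(y+y').$$
A winner always gets her MMS, so we need only bound $x'$ and $y$.

Proportionality for agent 2 says that $qy'\ge py$. Equality must hold, as otherwise a slight increase of $p$ would stay in $PROP$ and reduce both variances. With $\bar x=(x+x')/2$, we obtain
$$\sigma_2=y\sqrt{p/q}\ge y,\qquad \sigma_1\sigma_2=2p\,\bar x y=p\,xy+q\,x'y'.\tag{3}$$
Let $h(t)=16^{t^2}$, so that $\mathrm{OPT}=\sigma_1\sigma_2h(\sigma_1)h(\sigma_2)$. Since $\bar x\le\frac12$, and $2^t\le1+t$ on $[0,1]$,
$$\frac{h(\bar x)}{h(\sigma_1)}=16^{\bar x^2(1-4pq)}\le2^{(2p-1)^2}\le1+(2p-1)^2\le2p.$$
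Together with (3), this yields
$$\mathrm{OPT}\ge \bar x\,h(\bar x)\cdot y\,h(y).\tag{4}$$

**Case 1: some singleton $\{g\}$ is large.** Every large set contains $g$, since its complement is not large. So $x,x'\ge x(\{g\})$ and $y\ge y(\{g\})$. As $t\,h(t)$ is strictly increasing, comparing (4) with the coin flip on $\{g\}$ forces equality in all three inequalities. The loser $i$ therefore gets value $v_i(\mathcal M\setminus\{g\})\ge\mathrm{MMS}_i$.

**Case 2: no singleton is large.** We show that $y,x'<\frac13$. The loser $i$ then gets more than $\frac16\ge\mathrm{MMS}_i/3$. We use
$$1.03\cdot\tfrac54<\tfrac43<h(\tfrac13),$$
where the second inequality holds as $(4/3)^9<16$.

Suppose that $y\ge\frac13$. Then also $y'=py/q\ge\frac13$. For $t\ge\frac13$ we have $\frac14+\frac t2\le\frac54t$. The second bound of Lemma 3.3, applied to $S$ and $S'$, and then (3) give the contradiction
$$\mathrm{OPT}<\tfrac43\min\{xy,\,x'y'\}\le\tfrac43\sigma_1\sigma_2<h(\sigma_2)\,\sigma_1\sigma_2\le\mathrm{OPT}.$$

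Suppose that $x'\ge\frac13$. Comparing (4) with the coin flip on $S$ shows that $\bar x\le x$, and hence $\bar x\ge x'\ge\frac13$. Therefore
$$\tfrac14+\tfrac x2=\tfrac14+\bar x-\tfrac{x'}2\le\bar x+\tfrac1{12}\le\tfrac54\bar x.$$
The first bound of Lemma 3.3 gives $\mathrm{OPT}<\frac43\bar xy<\bar x\,h(\bar x)\,y$, contradicting (4). ∎

## 4 Two Agents: No Monotone Objective Guarantees EF1

We first explain why the objectives of Section 3 are products. A continuous objective fails as soon as it penalizes one agent's variance while the other's is zero. All five objectives of [4] are of this kind.

**Proposition 4.1 (Failure with Two Goods).** *Let $n=2$, and let $\Psi$ be continuous with $\Psi(0,0)<\Psi(t,0)$ for some $t\in(0,\frac14)$. There is a positive instance with two goods on which every minimizer sometimes gives an agent an empty bundle.*

*Proof.* Take goods $a,b$ with $v_1(a)=\frac12+\sqrt t$ and $v_2(a)=\frac12+y$, for small $y>0$. The only distribution in $PROP$ without empty bundles is the coin flip on $\{a\}$, with variances $(t,y^2)$.

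Now give agent 2 the good $b$ always, and the good $a$ with probability $2y$. For small $y$ this distribution is in $PROP$, and both its variances are at most $2y$. By continuity, it has a smaller objective value than the coin flip once $y$ is small enough. ∎

Products avoid this example, so handling all monotone objectives takes another argument. We use four instances, and show that every EF1 distribution in one of them is dominated by a distribution in another. Three of the instances come from the next lemma, which is proved in Appendix A.

**Lemma 4.2 (Nearly Identical Goods).** *Let $m\ge3$ be odd and $0<y<\frac1{2m}$. Put $u=\frac{1+2y}{m+1}$ and $r=y/u$. There is a positive two-agent instance $K(m,y)$ in which:*

1. *some coin flip has $V_1\le\frac{1.01}{4m^2}$ and $V_2=y^2$;*
2. *every ex-post EF1 distribution in $PROP$ has $V_1\ge0.99\,\frac{r(1-r)}{m^2}$ and $\min\{V_1,V_2\}\ge y(u-y)$.*

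**Theorem 4.3 (Failure of EF1).** *There are four positive two-agent instances such that, for every monotone objective, at least one of them has no ex-post EF1 minimizer.*

*Proof.* In this proof, call a distribution *fair* if it is in $PROP$ and is EF1 ex-post. Let $m$ be a sufficiently large odd integer, and let $\delta=(1.3\,m)^{-2}$. Asymptotic notation refers to $m\to\infty$, with absolute constants. Lemma 4.2 gives the following bounds.

| Instance | Its coin flip | All its fair distributions |
|---|---|---|
| $K_1=K(3,\,0.99\delta)$ | $V_1<0.0281,\ \ V_2=0.9801\delta^2$ | $V_1>0.43\delta,\ \ V_2>0.24\delta$ |
| $K_2=K(101,\,50\delta)$ | $V_1<10^{-4},\ \ V_2=2500\delta^2$ | $V_1,V_2>0.35\delta$ |
| $K_3=K(m,\,0.4\sqrt\delta)$ | $V_1<0.43\delta,\ \ V_2=0.16\delta$ | $V_1,V_2>0.35\delta$ |

Indeed, in $K_1$ we have $u\to\frac14$ and $r\sim3.96\delta$. In $K_2$ we have $y(u-y)\sim\frac{50}{102}\delta$. In $K_3$ we have $\frac1{4m^2}=0.4225\delta$ and $u\sim1.3\sqrt\delta$, so $y(u-y)\sim0.36\delta$.

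**Example 4.4.** The fourth instance, $K_0$, has goods $a,b,c$ with
$$v_1=(0.330,\ 0.341,\ 0.329),\qquad v_2=(\tfrac12-\delta,\ \tfrac13,\ \tfrac16+\delta).$$

We claim that every fair distribution in any of the four instances is dominated by an ex-ante proportional distribution in one of them.

In $K_0$, give $c$ to agent 1 and $a$ to agent 2. Give $b$ to agent 2 with probability $3\delta$, and otherwise to agent 1. This distribution is in $PROP$, and both its variances are below $3\delta\cdot0.341^2<0.35\delta$. It dominates all fair distributions of $K_2$ and $K_3$. The coin flip of $K_3$ dominates all fair distributions of $K_1$.

It remains to consider a fair distribution $D$ in $K_0$. Both agents like $c$ strictly least, so in an EF1 allocation one agent holds exactly $\{a\}$ or exactly $\{b\}$. We name the probabilities as follows.

| Allocation | $A_2=\{a\}$ | $A_2=\{b\}$ | $A_1=\{a\}$ | $A_1=\{b\}$ |
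|---|---|---|---|---|
| Probability | $p_a$ | $p_b$ | $q_a$ | $q_b$ |
| Excesses | $(0.17,-\delta)$ | $(0.159,-\frac16)$ | $(-0.17,\delta)$ | $(-0.159,\frac16)$ |

Let $p=p_a+p_b$ and $q=q_a+q_b$. Ex-ante proportionality says that
$$0.17\,(q_a-p_a)\le0.159\,(p_b-q_b),\tag{5}$$
$$6\delta\,(p_a-q_a)\le q_b-p_b.\tag{6}$$
By (5) we have $0.159q\le0.17p$, so $p>0.48$. By (1),
$$V_1(D)\ge0.318^2pq\ge pq/10,\qquad V_2(D)\ge p\,q_b/36.\tag{7}$$
At least one of three cases applies.

- **If $V_2(D)\le2500\delta^2$:** By (7), $q_b=O(\delta^2)$. Then (6) gives $p_b\le q_b+6\delta=O(\delta)$ and $p_a-q_a\le q_b/(6\delta)=O(\delta)$, while (5) gives $q_a-p_a\le p_b$. Hence $p_a$ and $q_a$ are both $\frac12+O(\delta)$. By (1),
$$V_1(D)\ge0.34^2p_aq_a=0.0289-o(1),\qquad V_2(D)\ge4\delta^2p_aq_a=(1-o(1))\delta^2.$$
So the coin flip of $K_1$ dominates $D$.

- **If $V_2(D)>2500\delta^2$ and $V_1(D)>10^{-4}$:** The coin flip of $K_2$ dominates $D$.

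- **If $V_1(D)\le10^{-4}$:** By (7) and $p>0.48$, we have $q<0.0025$. Then (6) gives $q_b\ge6\delta(p-q)>5.97\delta$. By (7), $V_1(D)>0.59\delta$ and $V_2(D)>0.165\delta$. So the coin flip of $K_3$ dominates $D$.

This proves the claim. Now suppose that a monotone objective has a fair minimizer in each of the four instances, and take the one with the least objective value. The claim gives an ex-ante proportional distribution in one of the instances whose value is below all four minima. This is a contradiction. ∎

## 5 Main Result: Every Variance-Based Objective has Poor Fairness

We now prove Theorem 1.2. Call a distribution *wide* if it never gives an agent an empty bundle.

In a positive instance with $n$ agents and $n$ goods, every agent has a positive MMS. If one bundle is empty, then another contains at least two goods. Hence a distribution that is not wide is neither EF1 nor $\rho$-MMS ex-post, for any $\rho>0$. A wide distribution always gives each agent exactly one good.

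**Theorem 5.1 (Variances Cannot Identify Fairness).** *For every $n\ge3$ there is a positive instance with $n$ agents and $n$ goods such that:*

1. *a single distribution $D^*\in PROP$ dominates every wide distribution in $PROP$;*
2. *for every wide $D\in PROP$, there is $D'\in PROP$ that is not wide and has $V(D')=V(D)$.*

Theorem 1.2 follows at once. By part 1, no wide distribution minimizes a monotone objective. By part 2, if a wide $D$ minimizes an arbitrary objective, then so does $D'$.

### 5.1 Four or More Agents

**Example 5.2.** Let $n\ge4$. There are $n-2$ *heavy* goods and two *light* goods. Every agent values each light good at $1$. Agent 1 values each heavy good at $2$, and every other agent values it at $20$.

*Proof of Theorem 5.1 for $n\ge4$.* Let $D\in PROP$ be wide. An agent's proportional share is the average of her values for the $n$ goods, so she must get a heavy good with probability at least $(n-2)/n$. These probabilities sum to $n-2$, so all of them equal $(n-2)/n$. Consequently,
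$$V_1(D)=\frac{2(n-2)}{n^2},\qquad V_i(D)=19^2\cdot\frac{2(n-2)}{n^2}=\frac{722(n-2)}{n^2}\quad(i\ge2).$$

**Part 1.** Under $D^*$, agent 1 always gets both light goods. A uniformly random agent among the other $n-1$ gets nothing, and the rest get one heavy good each. Agent 1 has value $2>(2n-2)/n$, and variance $0<V_1(D)$. Every other agent has expected value
$$\frac{20(n-2)}{n-1}>\frac{20(n-2)+2}{n},\tag{8}$$
since $20(n-2)>2(n-1)$. So $D^*\in PROP$. As $n/(n-1)\le\frac43$, for $i\ge2$ we have
$$V_i(D^*)=\frac{400(n-2)}{(n-1)^2}\le\frac{6400}{9}\cdot\frac{n-2}{n^2}<V_i(D).$$

**Part 2.** We define two distributions, $E_0$ and $E_1$. In both, agent 1 gets one light good with probability $2/n$, and both light goods otherwise. Her value is thus distributed exactly as under $D$. Independently, an agent $j$ is drawn uniformly from $\{2,\dots,n\}$.

- Under $E_0$, agent $j$ gets the remaining light good, if there is one. The other $n-2$ agents get one heavy good each.
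- Under $E_1$, agent $j$ gets all the remaining goods.

Neither distribution is wide. Under both, each agent $i\ge2$ has expected value at least $20(n-2)/(n-1)$, so both are in $PROP$ by (8).

Fix $i\ge2$. Under $E_0$, her value lies in $[0,20]$ and her mean is at least $20(n-2)/(n-1)>10$. So (2) gives $V_i(E_0)\le V_i(D^*)<V_i(D)$. Under $E_1$, she gets at least $40$ with probability $1/(n-1)$, and nothing otherwise. So (1) gives
$$V_i(E_1)\ge\frac{1600(n-2)}{(n-1)^2}>V_i(D).$$

Under $(1-t)E_0+tE_1$, agents $2,\dots,n$ have a common variance, which is continuous in $t$. For some $t\in(0,1)$ it equals $V_i(D)$. That mixture is the required $D'$. ∎

### 5.2 Three Agents

For $n=3$ the distribution above is no longer dominating. We use an instance in which one empty bundle lets two agents be compensated at the same time.

**Example 5.3.** There are three goods $a,b,c$, with
$$v_1=(18,8,4),\qquad v_2=(18,4,8),\qquad v_3=(28,1,1).$$
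Each agent's proportional share is $10$.

*Proof of Theorem 5.1 for $n=3$.* Let $D\in PROP$ be wide, and let $p_i$ be the probability that agent $i$ gets $a$. Proportionality requires $8+10p_i\ge10$ for $i=1,2$, and $1+27p_3\ge10$. Since $p_1+p_2+p_3=1$, it follows that
$$p_1,p_2\in[\tfrac15,\tfrac7{15}],\qquad p_3\in[\tfrac13,\tfrac35].$$
For $i=1,2$, bounds (1) and (2) give $100p_i(1-p_i)\le V_i(D)\le14^2/4$. Also $V_3(D)=27^2p_3(1-p_3)$. Hence
$$V(D)\in B:=[16,49]\times[16,49]\times[162,\,182.25].$$

For $e\in[\frac27,\frac38]$ and $t_1,t_2\in[0,\frac e2]$, define $D(e,t_1,t_2)$ as follows.

| Allocation | Values | Probability |
|---|---|---|
| $(\{b\},\{c\},\{a\})$ | $(8,8,28)$ | $1-e-t_1-t_2$ |
| $(\{a\},\{b,c\},\emptyset)$ | $(18,12,0)$ | $e/2-t_1$ |
| $(\{b,c\},\{a\},\emptyset)$ | $(12,18,0)$ | $e/2-t_2$ |
| $(\{a,b\},\{c\},\emptyset)$ | $(26,8,0)$ | $t_1$ |
| $(\emptyset,\{b,c\},\{a\})$ | $(0,12,28)$ | $t_1$ |
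| $(\{b\},\{a,c\},\emptyset)$ | $(8,26,0)$ | $t_2$ |
| $(\{b,c\},\emptyset,\{a\})$ | $(12,0,28)$ | $t_2$ |

The probabilities are nonnegative and sum to $1$. Agent 3 gets nothing with probability $e$, and gets $a$ otherwise. So the distribution is not wide, and her mean is $28(1-e)>10$. For $i=1,2$, the variable $v_i(A_i)-8$ has mean $7e\ge2$ and second moment $58e+288t_i$. Thus $D(e,t_1,t_2)\in PROP$, and its variances are
$$V_i=w(e)+288\,t_i\quad(i=1,2),\qquad V_3=784\,e(1-e),$$
where $w(e)=58e-49e^2$. The function $w$ is increasing on $[\frac27,\frac38]$, from $\frac{88}7$ to $\frac{951}{64}<16$.

**Part 1.** The distribution $D^*=D(\frac27,0,0)$ has variance vector $(\frac{88}7,\frac{88}7,160)$. This is strictly below every point of $B$ in each coordinate.

**Part 2.** We show that every $z\in B$ is attained. As $e$ runs over $[\frac27,\frac38]$, the variance $V_3$ runs from $160$ to $183.75$. Choose $e$ with $V_3=z_3$. For $i=1,2$, as $t_i$ runs over $[0,\frac e2]$, the variance $V_i$ runs from $w(e)<16$ to
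$$w(e)+144e\ge\tfrac{376}7>49.$$
So we can choose $t_1$ and $t_2$ separately to get $V_1=z_1$ and $V_2=z_2$. ∎

## 6 Beyond Variance-Based Objectives

One might try to rescue the approach by strengthening the ex-ante constraint, or by also rewarding high expected values. For $n\ge4$, Example 5.2 defeats both attempts. Call a distribution *ex-ante envy-free* if $\mathbb E[v_i(A_i)]\ge\mathbb E[v_i(A_l)]$ for all $i,l$. Such a distribution is in $PROP$.

**Proposition 6.1.** *Let $n\ge4$, and consider Example 5.2.*

1. *Both parts of Theorem 1.2 hold when the minimization is over ex-ante envy-free distributions.*
2. *Let $\Psi$ be a function of the agents' means and variances that strictly decreases whenever all means strictly increase and all variances strictly decrease. Then no wide distribution minimizes $\Psi$, either over $PROP$ or over the ex-ante envy-free distributions.*

*Proof.* We check that $D^*$, $E_0$ and $E_1$ are ex-ante envy-free. Agent 1 gets at least her proportional share in expectation, and has the same expected value for each of the other bundles. So she envies no one. An agent $i\ge2$ has the same expected value for the bundles of agents $2,\dots,n$. This value exceeds $10$, while she values agent 1's bundle at no more than $2$.

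Mixtures preserve ex-ante envy-freeness, so the proof in Section 5.1 gives part 1.

For part 2, every wide distribution in $PROP$ gives each agent exactly her proportional share in expectation. The distribution $D^*$ gives each agent strictly more, with a strictly smaller variance. ∎

## 7 Conclusion

For three or more agents, the failure found by Babaioff and Grofman cannot be repaired by aggregating the variances differently. Fair and unfair distributions can have identical variances, and an unfair distribution can give everyone a smaller variance than all the fair ones. Two agents are the exception: one product objective guarantees EF2 and another guarantees $1/3$-MMS, although no monotone objective guarantees EF1.

We do not claim that the constant $1/3$ is optimal. It also remains open whether a non-monotone objective can guarantee EF1 for two agents, and whether any objective can guarantee PROP1 for three or more.

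## References

[1] H. Aziz. Simultaneously achieving ex-ante and ex-post fairness. *WINE*, 2020.

[2] M. Babaioff, T. Ezra, and U. Feige. On best-of-both-worlds fair-share allocations. *WINE*, 2022.

[3] M. Babaioff and G. Frosh. Near-optimal best-of-both-worlds fairness for few agents. arXiv:2602.14668, 2026.

[4] M. Babaioff and Y. Grofman. On best-of-both-worlds fairness via sum-of-variances minimization. arXiv:2601.16579, 2026.

[5] R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly* 107(4), 2000.

[6] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6), 2011.

[7] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3), 2019.

[8] V. Conitzer, R. Freeman, and N. Shah. Fair public decision making. *ACM EC*, 2017.

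[9] R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. arXiv:2005.14122, 2020.

[10] R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *ACM EC*, 2004.

## Appendix A: Missing Proofs for Two Agents

### A.1 Proof of Lemma 3.2

Each $V_i(D)=\mathbb E[X_i^2]-(\mathbb E[X_i])^2$ is concave in $D$, and is positive on $PROP$. The map $z\mapsto\frac12\ln z+z\ln16$ is increasing and concave. Therefore
$$\ln\Psi_{16}(V(D))=\sum_{i=1}^2\Big(\tfrac12\ln V_i(D)+V_i(D)\ln16\Big)$$
is concave on $PROP$. So if a minimizer is a mixture of distributions in $PROP$ with positive weights, then each of them is a minimizer. In particular, the given allocation lies in the support of a minimizer $D$ that is a vertex of $PROP$.

Suppose that at most one proportionality constraint is tight at $D$. Apart from nonnegativity, at most two constraints are then tight, counting the one on total probability. As $D$ is a vertex, its support has at most two allocations. Each agent wins with positive probability, so $D$ has the required form.

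Suppose instead that both constraints are tight, so that $\mathbb E[X_i]=0$ for $i=1,2$. Draw an allocation from $D$ and swap its bundles with probability $\frac12$. This preserves $\mathbb E[X_i]$ and $\mathbb E[X_i^2]$, so the result is again a minimizer. It is a mixture of the coin flips on $A_1$, over the allocations $A$ in the support of $D$. Each of these coin flips is thus a minimizer of the required form, and one of them uses the given allocation. ∎

### A.2 Proof of Lemma 4.2

Write $m=2k+1$. The assumption $y<\frac1{2m}$ gives $u<\frac1m$ and $r<\frac12$. Note that $(k+1)u=\frac12+y$.

The instance has $2k$ *ordinary* goods and one *special* good. Agent 1 values each ordinary good at $\alpha=\frac1m+\eta$, and the special good at $s=1-2k\alpha<\alpha$. Agent 2 values each ordinary good at $u$, and the special good at $1-2ku>u$. We fix $\eta>0$ small enough that
$$k\alpha<\tfrac12,\qquad \tfrac1{2\alpha}-k>r,\qquad s>u,\qquad s^2>\tfrac{0.99}{m^2},\qquad\big((k+1)\alpha-\tfrac12\big)^2<\tfrac{1.01}{4m^2}.$$
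This is possible because all five inequalities hold at $\eta=0$. The coin flip on $k+1$ ordinary goods proves part 1.

For part 2, note that any $k+1$ goods are worth more than $\frac12$ to each agent. So in an EF1 allocation no bundle has $k+2$ or more goods, and the bundle sizes are $k$ and $k+1$. If agent 1 has $k$ goods, then they are all ordinary. Otherwise her value would be below $k\alpha$, which is her value for the other bundle after any one good is removed.

Let $q$ be the probability that agent 1 has $k$ goods. In that event, agent 1 has value $k\alpha$, and agent 2 has value $1-ku=\frac12+u-y$. Otherwise, agent 1 has value in $[k\alpha+s,\,(k+1)\alpha]$, and agent 2 has value at most $\frac12-y$.

Proportionality for agent 2 gives $qu\ge y$, that is, $q\ge r$. Proportionality for agent 1 gives $k\alpha+(1-q)\alpha\ge\frac12$, so $1-q\ge\frac1{2\alpha}-k>r$. Hence $q(1-q)\ge r(1-r)$, and (1) yields
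$$V_1\ge r(1-r)\,s^2,\qquad V_2\ge r(1-r)\,u^2=y(u-y).$$
Since $s>u$ and $s^2>0.99/m^2$, part 2 follows. ∎
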